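# Adaptive density estimation on a sphere within $O(1/n)$ of the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** One estimator of a density on $\mathbb S^d$, $d\ge2$, is shown to be asymptotically exactly minimax in $L^2$ on the balls of $B^s_{2,\infty}$ for every $s>0$. It uses no bound on the smoothness, the radius or the supremum of the density. For $s\ge d/\sqrt2$ its maximal risk exceeds the minimax risk by at most $C/n$, and no estimator achieves $o(1/n)$ in this sense. In the same range we compute the minimax risk up to $O(1/n)$. It lies below the risk of the best kernel estimator by an explicit multiple of $(\log n)/n$.

## 1. Introduction

This paper studies the price of not knowing the smoothness of a density on $\mathbb S^d$, $d\ge 2$. Densities, the norm $\|\cdot\|$ and the inner product of $L^2$ refer to the uniform probability measure $\sigma$. For $j\ge0$ let $W_j$ be the span of the spherical harmonics of degrees $2^j\le\ell<2^{j+1}$. Let $N_j=\dim W_j$, and let $P_j$ be the orthogonal projection onto $W_j$.

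**Definition 1.1.** For $s,B>0$ put
$$\Sigma(s,B)=\Big\{f\in L^2:\ f\ge0,\ \int f\,d\sigma=1,\ \sup_{j\ge0}2^{js}\|P_jf\|\le B\Big\}.$$
For an estimator $\tilde f$ based on an i.i.d. sample $X_1,\dots,X_n$ from $f$, put
$$\mathcal R_n(\tilde f;s,B)=\sup_{f\in\Sigma(s,B)}\mathbb E\|\tilde f-f\|^2,\qquad \mathcal R_n^*(s,B)=\inf_{\tilde f}\mathcal R_n(\tilde f;s,B).$$
The infimum runs over all estimators, including those that know $s$ and $B$. Restricting it to kernel estimators $n^{-1}\sum_iK(\cdot,X_i)$, with arbitrary nonrandom $K$, defines $\mathcal R_n^{\rm ker}(s,B)$.

The sets $\Sigma(s,B)$ are the balls of densities in $B^s_{2,\infty}(\mathbb S^d)$. Ćmiel, Dziedziul and Jarzębkowska [8] use an equivalent norm built from stereographic wavelets. Exact risks depend on the norm, and we have chosen a rotation invariant one.

Given $d/2<r<R$ and $U$, Theorem 1.1 of [8] provides an estimator, depending on these three numbers, whose risk is at most
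$$c(r,R,U)\,B^{2d/(2s+d)}n^{-2s/(2s+d)}\tag{1.1}$$
on the ball of radius $B>1$, whenever $r\le s\le R$ and $\|f\|_\infty\le U$. We remove $r$, $R$ and $U$, and replace (1.1) by the minimax risk itself plus a small remainder. Write
$$\beta_j=nB^24^{-js},\qquad \mathcal L_n=\mathcal L_n(s,B)=\sum_{j\ge0}\frac{\beta_jN_j}{\beta_j+N_j},$$
$$\kappa(s)=\frac{d}{(2s+d)(6s+4d)},\qquad \gamma(s)=\frac{(d^2-2s^2)_+}{(2s+d)^2}.$$

**Theorem 1.1.** *There is an estimator $\hat f_n$, depending only on the sample, with the following property. For every compact $\Theta\subset(0,\infty)^2$ there is $C=C(d,\Theta)$ such that, for all $n$ and all $(s,B)\in\Theta$,*
$$\mathcal R_n(\hat f_n;s,B)\le\mathcal R_n^*(s,B)+Cn^{\gamma(s)-1},$$
$$\Big|\mathcal R_n^*(s,B)-\frac{\mathcal L_n-\kappa(s)\log_2n}{n}\Big|\le Cn^{\gamma(s)-1}.$$
*For $s\ge d/\sqrt2$ both remainders are $C/n$, and*
$$\mathcal R_n(\hat f_n;s,B)=\mathcal R_n^{\rm ker}(s,B)-\kappa(s)\frac{\log_2n}{n}+O\Big(\frac1n\Big).$$

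The order $1/n$ cannot be improved.

**Theorem 1.2.** *There is $R_0=R_0(d)$ such that the following holds for every $R\ge R_0$ and all $n\ge n_0(d,R)$. For every estimator $\tilde f$ there is $(s,B)\in[R-1,R]\times[1,2]$ with*
$$\mathcal R_n(\tilde f;s,B)\ge\mathcal R_n^*(s,B)+\frac1{5n}.$$
[proof in Appendix A.6]

Since $\mathcal L_n\asymp n^{d/(2s+d)}$, the ratio $\mathcal R_n(\hat f_n;s,B)/\mathcal R^*_n(s,B)$ tends to one at a polynomial rate for every $s>0$. This includes $s\le d/2$, where the balls contain unbounded densities. For $s\ge d/\sqrt2$ adaptation costs only a parametric term. In that range $\hat f_n$ eventually has smaller maximal risk than every kernel estimator, even one designed for the true $s$ and $B$.

Two questions are left open. We do not know the optimal remainder for $s<d/\sqrt2$, and Theorem 1.2 is proved only for large smoothness.

Adaptive rates on the sphere were obtained up to logarithmic factors by Baldi, Kerkyacharian, Marinucci and Picard [2], and on more general spaces in [7]. Oracle inequalities for directional data and for manifolds appear in [17] and [15]. Birgé [6] treats $L^2$ loss for unbounded densities, up to constant factors.

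Exact first order results, which allow an error $o(\mathcal R_n^*)$, go back to Pinsker [18]. See [11, 19] for densities in Sobolev classes, [14] for white noise on the sphere, and [21] for Besov balls in Gaussian noise. Allard [1] studies the remainder in Pinsker's theorem for a known ellipsoid.

The closest additive bounds concern Gaussian noise and linear competitors. Donoho and Johnstone [10] showed that levelwise James–Stein shrinkage is within $O((\log n)/n)$ of the best levelwise linear rule. Bellec and Yang [3] obtained a parametric regret against ordered linear smoothers. By Theorem 1.1, such comparisons cannot give our result, because the best linear estimator itself misses the minimax risk by order $(\log n)/n$. We know of no earlier adaptation result on Besov balls with accuracy $O(1/n)$ relative to all estimators.

Several ingredients are classical. Blockwise shrinkage is taken from [10, 11, 19]. The geometric view of shrinkage, and the estimation of a Gaussian mean of known norm, are found in Stein [20], Marchand [16] and Beran [4]. The lower bounds use van Trees' method [12], which was carried to manifolds in [13], and the squared cosine prior of [5]. The new steps are an extrapolation of the norms of the levels from two well chosen levels, and a quadratic correction for the nonconstant variance of the density model.

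Section 2 contains moment inequalities and Section 3 the lower bound. Section 4 defines the estimator and gives the upper bound. Section 5 specializes the result to $\mathbb S^2$. The proofs are collected in Appendix A.

Unless stated otherwise, $C,c>0$ depend only on $d$ and $\Theta$, and $C_d$ depends only on $d$. In proving Theorem 1.1 we may take $n\ge n_0(d,\Theta)$, since all the quantities in it are bounded for smaller $n$.

## 2. Moment inequalities

We use standard facts on spherical harmonics [9, Chapter 1]. The sequence $N_j$ increases, $N_0\ge3$, and $2^{-jd}N_j$ has a positive finite limit. By the addition formula, the kernel $G_j(x,y)$ of $P_j$ depends only on $x\cdot y$, and
$$\|G_j(\cdot,x)\|^2=G_j(x,x)=N_j,\qquad |G_j|\le N_j,\qquad \|g\|_\infty\le\sqrt{N_j}\,\|g\|\quad(g\in W_j).\tag{2.1}$$

For a density $f\in L^2$ define
$$\theta_j=\sqrt n\,P_jf,\qquad Y_j=\frac1{\sqrt n}\sum_{i=1}^nG_j(\cdot,X_i),\qquad \xi_j=Y_j-\theta_j,\qquad Q_j=\|Y_j\|^2,$$
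$$t_j=\|\theta_j\|^2,\qquad q_j=t_j+N_j,\qquad \lambda_j=\frac{t_j}{q_j},\qquad \Lambda_j(t)=\frac{tN_j}{t+N_j}.$$
Thus $f\in\Sigma(s,B)$ means that $t_j\le\beta_j$ for all $j$. Since $\mathbb E\xi_j=0$ and $\mathbb E\|\xi_j\|^2=N_j-t_j/n$, for real $z$ we have
$$\mathbb E\|zY_j-\theta_j\|^2\le(1-z)^2t_j+z^2N_j.\tag{2.2}$$
For $z=\lambda_j$ the right side equals $\Lambda_j(t_j)$.

Put
$$L_j=\langle\theta_j,\xi_j\rangle,\qquad Z_j=\|\xi_j\|^2-N_j,\qquad V_j=2|L_j|+|Z_j|,\qquad \nu_j=V_j/\sqrt{q_j},$$
so that $Q_j=q_j+2L_j+Z_j$.

Call $M\ge1$ *admissible* at level $j$ if $\int g^2f\,d\sigma\le M\|g\|^2$ for all $g\in W_j$. The numbers $N_j$ and $\|f\|_\infty$ are admissible. So is $1+\sum_{i\le j+1}\|P_if\|_\infty$, because $g^2$ has degree less than $2^{j+2}$.

**Lemma 2.1.** *If $N_j\le n$ and $M$ is admissible, then*
$$\mathbb EL_j^4\le C_dM^2t_j^2,\qquad \mathbb EZ_j^4\le C_dM^2N_j^2,\qquad \mathbb E\nu_j^4\le C_dM^2,\qquad \mathbb P(V_j>q_j/4)\le \frac{C_dM}{N_j}.$$
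[proof in Appendix A.1]

## 3. Besov balls and van Trees' inequality

Put $\bar q_j=\beta_j+N_j$, $\bar\lambda_j=\beta_j/\bar q_j$, and
$$k=\max\{j:\beta_j\ge N_j^{4/3}\},\qquad m=\max\{j:\beta_j\ge N_j\}.$$
Then $k=\log_2n/(2s+4d/3)+O(1)$ and $m=\log_2n/(2s+d)+O(1)$, so $m-k=\kappa(s)\log_2n+O(1)$. As $\beta_j/N_j\asymp2^{(m-j)(2s+d)}$, we get
$$\sum_{j>k}\bar\lambda_j=\kappa(s)\log_2n+O(1),\qquad \sum_j\sqrt{\bar\lambda_j(1-\bar\lambda_j)}\le C.\tag{3.1}$$
Each level $k<j\le m$ will contribute about $-1/n$ to the minimax risk.

The prior must stay close to the uniform density, so we reduce the lowest levels. Let $J'$ be the least $j$ with $\beta_j\le1/n$, and set
$$\rho=n^{s/(2s+d)},\qquad \alpha_j=\min(\beta_j,\rho N_j),\qquad \varepsilon=\frac1n\sum_{j\le J'}\alpha_j,\qquad \gamma_0=\frac{d^2-2s^2}{(2s+d)^2}.$$
Let $j_0$ be the last level with $\alpha_j<\beta_j$. Then $N_{j_0}\asymp(n/\rho)^{d/(2s+d)}$ and $n\varepsilon\asymp\rho N_{j_0}$. Consequently
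$$\frac1n\le\varepsilon\le Cn^{-c},\qquad \varepsilon\mathcal L_n+\sum_{j\le j_0}\frac{N_j}\rho+\sum_{j>J'}\beta_j\le Cn^{\gamma_0}.\tag{3.2}$$

Under the prior, $\theta_j=r_j\omega_j$ for $j\le J'$, where all $r_j,\omega_j$ are independent and $\omega_j$ is uniform on the unit sphere of $W_j$. The radii are as follows.

- For $j>k$ we take $r_j=\sqrt{\alpha_j}$.
- For $j\le k$ the radius has density $w_j(x)=(2/h)\sin^2\big(\pi(\sqrt{\alpha_j}-x)/h\big)$ on $[\sqrt{\alpha_j}-h,\sqrt{\alpha_j}]$, where $h=N_j^{-2/3}\sqrt{\alpha_j}$.

Put
$$f_\theta=1+n^{-1/2}\sum_{j\le J'}\theta_j,\qquad \chi=\min\{1,(2-4\|f_\theta-1\|_\infty)_+\}.$$
On $\{\chi>0\}$ we have $f_\theta\in\Sigma(s,B)$ and $1/2\le f_\theta\le3/2$. If $s\ge d/\sqrt2$, then (2.1) gives $\|f_\theta-1\|_\infty\le C2^{-j_0(s-d/2)}$, so that $\chi\equiv1$ for large $n$.

Let $\mathbf E$ denote integration over $\{\chi>0\}$ with respect to the prior and to the law of a sample from $f_\theta$.

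**Lemma 3.1.** *Let $n$ be large, let $\tilde f$ have finite maximal risk, and put $\tilde\theta_j=\sqrt nP_j\tilde f$. Then*
$$\mathbf E\,\chi^2\|\tilde\theta_j-\theta_j\|^2\ge(1-4\varepsilon)\Lambda_j(\alpha_j)-\begin{cases}C_dN_j^{4/3}/\alpha_j,&j\le k,\\ \alpha_j/(\alpha_j+N_j),&k<j\le J'.\end{cases}$$
*The same holds if the $\alpha_j$ are multiplied by factors in $[1,4]$, with $\varepsilon$ and the ball changed accordingly.*

[proof in Appendix A.2]

**Theorem 3.2.** *For $(s,B)\in\Theta$,*
$$n\mathcal R_n^*(s,B)\ge\mathcal L_n-\kappa(s)\log_2n-Cn^{\gamma(s)}.$$
*If $s\ge d/\sqrt2$, then also $\mathcal L_n-C\le n\mathcal R_n^{\rm ker}(s,B)\le\mathcal L_n$.*

[proof in Appendix A.3]

All our lower bounds use densities bounded by $3/2$. Theorems 1.1 and 1.2 therefore remain true when the constraint $\|f\|_\infty\le U$ of [8] is added, for any $U\ge3/2$.

## 4. The adaptive estimator

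The multiple of $Y_j$ closest to $\theta_j$ has coefficient $(t_j+L_j)/Q_j$, so the task is to predict $t_j+L_j$. The James–Stein rule essentially uses $Q_j-N_j$, with error $L_j+Z_j$. If $t_j$ were known, we could use $(Q_j-N_j+t_j)/2$, with error $Z_j/2$, or $t_j$, with error $-L_j$. We replace $t_j$ by a guess $\tau$, which is discarded if the data contradict it.

Let $J=\max\{j:N_j\le n\}$, with $J=-1$ if there is no such $j$. For $0\le j\le J$ and $\tau\ge0$ put
$$T_j=(Q_j-N_j)_+,\qquad A_j=\log_+(N_j^{4/3}/Q_j),$$
where the logarithm is natural, and
$$\hat S_j=\begin{cases}T_j,&|T_j-\tau|\ge A_j\sqrt{Q_j},\\ (T_j+\tau)/2,&|T_j-\tau|<A_j\sqrt{Q_j}\ \text{ and }\ T_j\ge N_j,\\ \tau,&|T_j-\tau|<A_j\sqrt{Q_j}\ \text{ and }\ T_j<N_j.\end{cases}$$

The gain from a correct guess is proportional to the variance of $L_j$. This variance is small when $\theta_j$ is concentrated where $f$ is small. To compensate, we use the correction
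$$H_j=\frac{\mathbf 1\{Q_j<N_j^{4/3}\}}{2N_j}\,P_j(\hat u_jY_j),\qquad \hat u_j=\frac1{\sqrt n}\sum_{0\le i<j/12}Y_i .$$
The estimator of one level is
$$\hat\theta_j(\tau)=\hat\lambda_jY_j-H_j,\qquad \hat\lambda_j=\min(1,\hat S_j/Q_j),$$
with $\hat\lambda_j=0$ if $Q_j=0$.

**Lemma 4.1.** *Let $j\le J$, let $M$ be admissible, and let $\tau\ge0$ be any function of the sample. Put $u_j=\sum_{i<j/12}P_if$ and*
$$\mathcal X_j=\mathbb E\|\hat\theta_j(\tau)-\theta_j\|^2-\Lambda_j(t_j),\qquad a_j=1+\log_+\frac{N_j^{4/3}}{q_j},\qquad b_j=\frac{|\tau-t_j|}{\sqrt{q_j}}.$$

*(a) We always have $\mathcal X_j\le C_d(a_j^2+M+\lambda_j\|u_j\|_\infty)$.*

*If moreover $\|f\|_\infty\le U$ and $\|u_j\|_\infty\le U$, the following hold with $C=C(d,U)$.*

*(b) If $q_j\ge2N_j^{4/3}$, then $\mathcal X_j\le CN_j^{-1/5}$.*

*(c) If $q_j\le N_j^{4/3}/2$, then*
$$\mathcal X_j\le-\lambda_j+C\Big(\sqrt{\lambda_j(1-\lambda_j)}+a_j^{-2}+\mathbb E\min(a_j,b_j)^2+\delta_j\Big),$$
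*where $\delta_j=N_j^{-1/5}+t_j/n+\|f-1-u_j\|_\infty$.*

[proof in Appendix A.4]

It remains to choose the guesses. For the hardest densities in a ball, $t_j$ is close to the geometric sequence $\beta_j$, which is determined by two of its terms. Let
$$\hat k=\max\{j\le J:Q_j\ge N_j^{4/3}\},\qquad \tau_j=T_{\hat k}\big(T_{\hat k+1}/T_{\hat k}\big)^{j-\hat k}\quad(\hat k<j\le J).$$
Put $\tau_j=0$ if $j\le\hat k$ or if $\hat k$ does not exist. Finally,
$$\hat f_n=1+\frac1{\sqrt n}\sum_{j=0}^J\hat\theta_j(\tau_j).$$
Projecting $\hat f_n$ onto the closed convex set of densities in $L^2$ does not increase its loss.

**Theorem 4.2.** *(i) For $(s,B)\in\Theta$,*
$$n\mathcal R_n(\hat f_n;s,B)\le\mathcal L_n-\kappa(s)\log_2n+Cn^{\gamma(s)}.$$
*(ii) For any $0<r<R$ and $U$, the risk of $\hat f_n$ obeys (1.1) for all $n$, $B\ge1$, $s\in[r,R]$ and $f\in\Sigma(s,B)$ with $\|f\|_\infty\le U$.*

[proof in Appendix A.5]

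Theorem 1.1 follows from Theorems 3.2 and 4.2(i). Part (ii) shows that the uniformity in the radius obtained in [8] is kept.

## 5. The case of $\mathbb S^2$

For $d=2$ we have $N_j=3\cdot4^j$ and $G_j(x,y)=\sum_{2^j\le\ell<2^{j+1}}(2\ell+1)p_\ell(x\cdot y)$, where $p_\ell$ is the Legendre polynomial. For $s\ge\sqrt2$, both the minimax risk and the maximal risk of $\hat f_n$ equal
$$\sum_{j\ge0}\frac{3B^24^j}{nB^2+3\cdot4^{j(s+1)}}-\frac{\log_2n}{2(s+1)(3s+4)\,n}+O\Big(\frac1n\Big).$$
This covers the range $3/2\le s\le2$ used in the experiment of [8]. The constants in our remainders have not been optimized, and no simulations are reported here.

## Appendix A. Mathematical proofs

The index $j$ is dropped whenever one level is considered.

### A.1. Proof of Lemma 2.1

Let $p=Pf=\mathbb EG(\cdot,X_1)$. Then $\|p\|^2\le N$. Also $\|p\|^2=\int pf\,d\sigma\le\sqrt M\|p\|$, so $\|p\|^2\le M$.

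The variable $L=\sum_i(p(X_i)-\|p\|^2)$ is a sum of independent centred terms whose squares are at most $4N\|p\|^2\le4t$. Its variance is
$$\mathbb EL^2=\langle\theta,f\theta\rangle-t^2/n\le Mt.\tag{A.1}$$
Hence $\mathbb EL^4\le3M^2t^2+4Mt^2$.

Put $e_i=G(\cdot,X_i)-p$ and $h_{il}=\langle e_i,e_l\rangle$. Then
$$Z=\frac1n\sum_{i\ne l}h_{il}+\frac1n\sum_i\big(\|p\|^2-2p(X_i)\big).$$
The second part is at most $3\sqrt{MN}$ in absolute value. Moreover $|h_{12}|\le4N$ and $\mathbb Eh_{12}^2\le M\,\mathbb E\|e_1\|^2\le MN$.

Expand $\mathbb E(\sum_{i\ne l}h_{il})^4$. A term vanishes if some index occurs only once. There are $O(n^3)$ terms with at most three distinct indices, and each is at most $\mathbb Eh_{12}^4\le16MN^3$. The remaining $O(n^4)$ terms have the form $\mathbb Eh_{12}^2h_{34}^2$ or $\mathbb E(h_{12}h_{34})(h_{23}h_{41})$. By the Cauchy–Schwarz inequality each is at most $M^2N^2$.

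As $N\le n$, we obtain $\mathbb EZ^4\le C_dM^2N^2$. The bound on $\mathbb E\nu^4$ follows. The last claim is Markov's inequality for the event $\{\nu^2>q/16\}$. ∎

### A.2. Proof of Lemma 3.1

*The cutoff.* Let $g=f_\theta-1$. The even moments of a coordinate of $\omega_j$ are at most those of a centred normal variable with variance $1/N_j$. By (2.1), the prior mean of $\exp(zg(x))$ is therefore at most $\exp(z^2\varepsilon/2)$ for all $x$ and $z$.

The degree of $g$ is less than $2^{J'+1}\le n^C$. By Bernstein's inequality for trigonometric polynomials on great circles, $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a fixed net of at most $n^C$ points. So the prior probability of $\{\|g\|_\infty\ge1/4\}$ is at most $n^C\exp(-c/\varepsilon)$.

The function $\chi$ is Lipschitz in $\theta_j$ with constant $4\sqrt{N_j/n}\le n^C$. Writing $\nabla$ for the gradient in $\theta_j$, we conclude from (3.2) that $1-\mathbf E\chi^2$ and $\mathbf E\|\nabla\chi\|^2$ tend to zero faster than any power of $n$. For $j>k$ only the tangential gradient is meant.

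*Integration by parts.* Define $\Pi$ and $\mu$ as follows.

- For $j\le k$, let $\Pi$ be the identity of $W_j$ and let $\mu=\big((w_j'/w_j)(r_j)-(N-1)/r_j\big)\omega$. This is the gradient of the logarithm of the density of $\theta_j$.
- For $j>k$, let $\Pi$ be the projection onto $\omega^\perp\subset W_j$ and let $\mu=-(N-1)\omega/r_j$.

In both cases $\Pi\nabla F+F\mu$ has prior mean zero for every Lipschitz $F$. In the second case this is the divergence theorem on a sphere.

Let $N'=\operatorname{tr}\Pi$, $p_\theta=\prod_if_\theta(X_i)$ and $\psi=\Pi\nabla\log p_\theta+\mu$. Fix the sample, take for $F$ a coordinate of $(\tilde\theta_j-\theta_j)\chi^2p_\theta$, and read off the same coordinate of the identity. Summing over coordinates and integrating over the sample gives
$$N'\,\mathbf E\chi^2=\mathbf E\big\langle\chi(\tilde\theta_j-\theta_j),\ \chi\psi+2\Pi\nabla\chi\big\rangle.\tag{A.2}$$

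*Information.* Given $\theta$, the vector $\Pi\nabla\log p_\theta$ is centred and has second moment $\int v/f_\theta\,d\sigma$. Here $v=N$ for $j\le k$, and $v(x)=N-\omega(x)^2\ge0$ for $j>k$.

On $\{\chi>0\}$ we have $1/f_\theta\le1-g+2g^2$. The right side is positive everywhere, so we may integrate it over the whole prior. The linear term disappears by the symmetry $\theta\mapsto-\theta$. Since $2N\le3N'$,
$$\mathbf E\chi^2\|\psi\|^2\le N'(1+3\varepsilon)+I,\tag{A.3}$$
where $I$ is the prior mean of $\|\mu\|^2$. Now (A.2), the Cauchy–Schwarz inequality and $\varepsilon\ge1/n$ yield, for large $n$,
$$\mathbf E\chi^2\|\tilde\theta_j-\theta_j\|^2\ge(1-4\varepsilon)\frac{N'^2}{N'+I}.$$

For $j>k$ we have $I=(N-1)^2/\alpha$. The fraction is then
$$\frac{(N-1)\alpha}{\alpha+N-1}\ge\Lambda(\alpha)-\frac{\alpha}{\alpha+N}.$$
For $j\le k$, the identity $\int w_j'(x)x^{-1}dx=\int w_j(x)x^{-2}dx$ and the bound $N^{-2/3}<1/2$ give
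$$I=\frac{4\pi^2N^{4/3}}\alpha+(N-1)(N-3)\int\frac{w_j(x)}{x^2}\,dx\le\frac{N^2+C_dN^{4/3}}\alpha.$$
The map $I\mapsto N^2/(N+I)$ is decreasing and 1-Lipschitz, so the fraction is at least $\Lambda(\alpha)-C_dN^{4/3}/\alpha$.

The only property of the $\alpha_j$ that was used is $1/n\le\varepsilon\le Cn^{-c}$. This proves the last assertion too. ∎

### A.3. Proof of Theorem 3.2

For $j\le j_0$, both $\Lambda_j(\beta_j)-\Lambda_j(\alpha_j)$ and $N_j^{4/3}/\alpha_j$ are at most $N_j/\rho$. Summing Lemma 3.1 over $j$ and using (3.2), we get
$$n\mathcal R_n^*(s,B)\ge\mathcal L_n-\sum_{j>k}\bar\lambda_j-C_d\sum_{j\le k}\frac{N_j^{4/3}}{\beta_j}-Cn^{\gamma_0}.\tag{A.4}$$
The second sum is bounded, because $\beta_j\ge N_k^{4/3}$ for $j\le k$. The first claim now follows from (3.1).

By (2.2), the kernel $1+\sum_j\bar\lambda_jG_j$ has maximal risk at most $\mathcal L_n/n$.

Conversely, a kernel $K$ with finite risk at $f=1$ is square integrable. Denote its integral operator by $K$ as well. Its risk, multiplied by $n$, is
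$$n\|Kf-f\|^2+\int\|K(\cdot,y)\|^2f(y)\,d\sigma(y)-\|Kf\|^2.$$
Average this over $f_\theta$, taking now $r_j=\sqrt{\alpha_j}$ for all $j\le J'$. For $s\ge d/\sqrt2$ and large $n$, all these functions lie in $\Sigma(s,B)$.

Let $\phi$ run through orthonormal bases of $W_0,\dots,W_{J'}$. The coefficients $\langle f_\theta,\phi\rangle$ are centred and uncorrelated, with variances $v_\phi=\alpha_j/(nN_j)\le\varepsilon$ for $\phi\in W_j$. The middle term averages to $\iint K^2\ge\|K1\|^2+\sum_\phi\|K\phi\|^2$. Hence the average is at least
$$\sum_\phi\big(nv_\phi\|K\phi-\phi\|^2+(1-v_\phi)\|K\phi\|^2\big)\ge(1-\varepsilon)\sum_\phi\frac{nv_\phi}{1+nv_\phi}=(1-\varepsilon)\sum_{j\le J'}\Lambda_j(\alpha_j).$$
By (3.2) this is at least $\mathcal L_n-C$. ∎

### A.4. Proof of Lemma 4.1

We may assume $M\le N$, and in (b) and (c) also $M\le U$. In Steps 1 and 2 the constants depend only on $d$. Put
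$$\Phi=\|\hat\lambda Y-\theta\|^2-\|\lambda Y-\theta\|^2,\qquad \Psi=\|\hat\theta(\tau)-\theta\|^2-\|\hat\lambda Y-\theta\|^2.$$
By (2.2), $\mathcal X\le\mathbb E\Phi+\mathbb E\Psi$.

*Step 1: the shrinkage factor.* Let
$$\Omega=\{V\le q/4\},\qquad S=\langle Y,\theta\rangle=t+L,\qquad D=\lambda Q-S=(2\lambda-1)L+\lambda Z.$$
Each of $|D|$, $|Q-q|$ and $|T-t|$ is at most $V$, and
$$\Phi=2(\hat\lambda-\lambda)D+(\hat\lambda-\lambda)^2Q.$$
Outside $\Omega$ we have $Q\le5V\le20\nu^2$ and $\Phi\le7V\le28\nu^2\le C\nu^4/N$.

On $\Omega$ we have $3q/4\le Q\le5q/4$ and $A\le a$. Since $\log x\le\frac34\sqrt x$, we also have $A\sqrt Q\le\frac34N^{2/3}$. Thus $\hat S\le T+3N/4\le Q$, so $\hat\lambda Q=\hat S$ and
$$\Phi=\frac{(\hat S-S)^2-D^2}{Q}\quad\text{on }\Omega.\tag{A.5}$$
Here $|\hat S-S|\le a\sqrt Q+2V$. On the whole sample space, therefore,
$$\Phi\le C(a^2+\nu^2),\qquad \|(\hat\lambda-\lambda)Y\|\le C(a+\nu).\tag{A.6}$$

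*Step 2: the correction.* By (2.1), both $\|\hat u\|_\infty$ and $\|u\|_\infty$ are at most $\sum_{i<j/12}N_i\le CN^{1/12}$. Likewise $(\mathbb E\|\hat u-u\|_\infty^2)^{1/2}\le Cn^{-1/2}N^{1/12}$. In particular $\|H\|\le CN^{-1/4}$. We have
$$\Psi=\|H\|^2-2\langle(\hat\lambda-\lambda)Y,H\rangle-\frac\iota N\langle\lambda Y-\theta,\hat uY\rangle,\qquad \iota=\mathbf 1\{Q<N^{4/3}\}.$$
Note that $\iota\|Y\|\le N^{2/3}$ and $\mathbb E\|\lambda Y-\theta\|^2\le N\le n$. So replacing $\hat u$ by $u$ in the last term changes its mean by at most $CN^{-1/4}$. With (A.6) and $a\le1+\log N$ this gives
$$\mathbb E\Psi\le-\mathbb E\iota\Gamma+C\sqrt MN^{-1/5},\qquad \Gamma=\frac1N\langle\lambda Y-\theta,uY\rangle.\tag{A.7}$$

If $q\ge2N^{4/3}$, then $\iota=0$ on $\Omega$, and Lemma 2.1 gives
$$\mathbb E|\iota\Gamma|\le CN^{-1/4}\sqrt{N\,\mathbb P(\Omega^c)}\le C\sqrt MN^{-1/4}.\tag{A.8}$$
If $q<2N^{4/3}$, expand
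$$\Gamma=\frac\lambda N\langle\xi,u\xi\rangle-\frac{\langle\theta,u\theta\rangle}q+\frac{2\lambda-1}N\langle\xi,u\theta\rangle.\tag{A.9}$$
We have $\mathbb E\|\xi\|^4\le CN^2$ and $\mathbb E\langle\xi,u\theta\rangle^2\le M\|u\|_\infty^2t\le CMN^{3/2}$. Therefore
$$(\mathbb E\Gamma^2)^{1/2}\le C(\lambda\|u\|_\infty+\sqrt M).\tag{A.10}$$
Part (a) follows from (A.6)–(A.8), (A.10) and Lemma 2.1.

*Step 3: part (b).* On $\Omega$ we now have $A=0$ and $\hat S=Q-N$, so $\hat S-S=L+Z$. Since $L+Z-D=(1-\lambda)(2L+Z)$, formula (A.5) gives $\Phi\le C(1-\lambda)\nu^2\le CN^{-1/3}\nu^2$. Combine this with $\Phi\le C\nu^4/N$ outside $\Omega$, and with (A.7) and (A.8).

*Step 4: the prediction error in part (c).* Now $q\le N^{4/3}/2$, so on $\Omega$ we have $\iota=1$ and $a/4\le A\le a$. Put $\bar b=\min(a,b)$ and work on $\Omega$.

Suppose that $|T-\tau|\ge A\sqrt Q$. Then $\bar b+\nu\ge a/5$, so $\nu\le\bar b$ or $\nu\ge a/10$. Hence
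$$(\hat S-S)^2/Q\le C\nu^2\le C(\bar b^2+\nu^4/a^2).$$

Suppose instead that $|T-\tau|<A\sqrt Q$. Then $b\le\nu+2a$. Considering $b\le3a$ and $b>3a$ separately, we get $b^2\le9(\bar b^2+\nu^4/a^2)$. There are two subcases.

- If $T\ge N$, then $\hat S-S=(\tau-t+Z)/2$, and $Q\ge2N$ forces $\lambda\ge3/8$.
- If $T<N$, then $\hat S-S=\tau-t-L$, and $Q<2N$ forces $1-\lambda\ge3/8$.

In every case,
$$\frac{(\hat S-S)^2}Q\le C\Big(\bar b^2+\frac{\nu^4}{a^2}+\frac{\lambda Z^2+(1-\lambda)L^2}q\Big).$$
By Lemma 2.1, the mean of the right side is at most $C(\mathbb E\bar b^2+a^{-2}+\lambda(1-\lambda))$.

*Step 5: the gain in part (c).* On $\Omega$ we use $1/Q\ge(q-V)/q^2$, and outside $\Omega$ we use $4V/q>1$. This gives
$$\mathbf 1_\Omega D^2/Q\ge D^2/q-4\nu^3/\sqrt q.$$
The variable $D-L=\lambda Z-2(1-\lambda)L$ has second moment at most $CN$. Hence $\mathbb ED^2\ge\mathbb EL^2-C\sqrt{tN}$. By (A.1), (A.5), Step 4 and the bound outside $\Omega$,
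$$\mathbb E\Phi\le-\frac{\langle\theta,f\theta\rangle}q+C\Big(\sqrt{\lambda(1-\lambda)}+a^{-2}+\mathbb E\bar b^2+\delta\Big).\tag{A.11}$$

Next,
$$\mathbb E\langle\xi,u\xi\rangle=\iint u(x)G(x,y)^2f(y)\,d\sigma(x)d\sigma(y)-\frac{\langle\theta,u\theta\rangle}n.$$
The kernel $G^2$ depends only on $x\cdot y$, and it is positive semidefinite by Schur's product theorem. By the Funk–Hecke formula it acts on the harmonics of each degree as a nonnegative scalar. As $u$ is a sum of harmonic components of $f$, the double integral is nonnegative. So (A.9) gives
$$-\mathbb E\Gamma\le\langle\theta,u\theta\rangle/q+Ut/n.$$
By (A.10) and Lemma 2.1, $|\mathbb E(1-\iota)\Gamma|\le CN^{-1/2}$. Thus (A.7) yields $\mathbb E\Psi\le\langle\theta,u\theta\rangle/q+C\delta$.

Add this to (A.11). Part (c) follows because
$$-\langle\theta,(f-u)\theta\rangle/q\le-\lambda+\|f-1-u\|_\infty.\qquad∎$$

### A.5. Proof of Theorem 4.2

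By orthogonality,
$$n\,\mathbb E\|\hat f_n-f\|^2=\sum_{j\le J}\big(\Lambda_j(t_j)+\mathcal X_j\big)+\sum_{j>J}t_j.\tag{A.12}$$

*Part (ii).* Use Lemma 4.1(a) with $M=U$, noting that $\lambda_j\|u_j\|_\infty\le C_d\lambda_jN_j=C_d\Lambda_j(t_j)$. For $j>J$ we have $t_j\le nU\le UN_j$, so $t_j\le(1+U)\Lambda_j(t_j)$. Hence (A.12) is at most $C(d,U)(\mathcal L_n+\log^3n)$. Both $\mathcal L_n\le\sum_j\min(\beta_j,N_j)$ and $\log^3n$ are at most $C(d,r,R)(nB^2)^{d/(2s+d)}$.

*Part (i).* Let $f\in\Sigma(s,B)$ and $x=s/d$. We have
$$\sum_{j>J}\big(t_j-\Lambda_j(\beta_j)\big)\le\sum_{j>J}\beta_j^2/N_j\le Cn^{1-4x}\le Cn^{\gamma(s)},\tag{A.13}$$
because $(1-4x)(1+2x)^2\le1-2x^2$. Define
$$\Delta_j=\Lambda_j(\beta_j)-\Lambda_j(t_j)=\frac{N_j^2(\beta_j-t_j)}{q_j\bar q_j}\ge0,\qquad \Delta=\sum_{j\le J}\Delta_j.\tag{A.14}$$
It suffices to prove that
$$\sum_{j\le J}\mathcal X_j\le\Delta-(m-k)+Cn^{\gamma(s)}.\tag{A.15}$$

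First let $s\le2d/3$. Lemma 4.1(a) with $M=1+\sum_{i\le j+1}\|P_if\|_\infty$, together with (2.1), gives
$$\sum_{j\le J}\mathcal X_j\le Cn^{(1/2-x)_+}\log^3n.$$
Here $(1/2-x)_+<\gamma(s)$. Indeed $\gamma(s)>0$, and for $x\le1/2$ we have $(1/2-x)(1+2x)^2\le1-4x^2<1-2x^2$. By compactness the gap is uniform, and (A.15) follows.

From now on $s\ge2d/3$, and in particular $s\ge1$. Then $\|P_jf\|_\infty\le C2^{-jd/6}$. So all parts of Lemma 4.1 apply with $M=U\le C$, and $\delta_j\le C2^{-jd/72}$. Part (a) gives $\sum_{j\le J}\mathcal X_j\le C\log^3n$, which proves (A.15) if $\Delta\ge\log^4n$.

Assume therefore that $\Delta<\log^4n$. Note that $\beta_k\asymp N_k^{4/3}\ge n^c$, and that $1\le k\le m-2$ and $m\le J$ for large $n$. By (A.14),
$$0\le\beta_j-t_j\le C\Delta\sqrt{\beta_k}=o(\beta_k)\qquad(k-1\le j\le k+2).\tag{A.16}$$

**(I) Levels $j\le k+1$.** By (A.16), $a_k$ and $a_{k+1}$ are bounded, so $\mathcal X_k+\mathcal X_{k+1}\le C$.

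Let $j<k$, so that $\bar q_j\ge4N_j^{4/3}$. If $q_j\ge2N_j^{4/3}$, part (b) gives $\mathcal X_j\le CN_j^{-1/5}$. Otherwise $\Delta_j=N_j^2(1/q_j-1/\bar q_j)\ge N_j^{2/3}/4$, and part (a) gives
$$\mathcal X_j\le C\log^2N_j\le\Delta_j/2+C'N_j^{-1/5}.$$
Hence
$$\sum_{j\le k+1}\mathcal X_j\le\Delta/2+C.\tag{A.17}$$

**(II) Levels $j=k+i\le J$ with $i\ge2$.** Here $\beta_j\le N_j^{4/3}/4$. For large $n$,
$$\frac{\bar q_j}{N_j^{4/3}}\le\min\Big(\frac12,\,C2^{-id/3}\Big),\qquad \frac{\bar q_j}{q_j}=1+\frac{\Delta_j\bar q_j}{N_j^2}\le2.\tag{A.18}$$
So part (c) applies, $ci\le a_j\le Ci$, $\lambda_j\le\bar\lambda_j$ and $1-\lambda_j\le2(1-\bar\lambda_j)$. Using (3.1) and $\sum_{j\le m}(1-\bar\lambda_j)\le C$, we obtain
$$\sum_{j=k+2}^J\mathcal X_j\le-(m-k)+C+C\sum_{j=k+2}^J\mathbb E\min(a_j,b_j)^2.\tag{A.19}$$

It remains to control the guesses. Let $\eta=\max_{k-1\le j\le k+2}|T_j/\beta_j-1|$. By (A.16) and Lemma 2.1,
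$$\mathbb E\eta^2\le C(1+\Delta)^2/\beta_k.$$
Let $\mathcal E$ be the event that $\eta\le1/(4J)$ and that $V_j\le q_j/4$ for all $k+2\le j\le J$. Then $\mathbb P(\mathcal E^c)\le Cn^{-c}$.

On $\mathcal E$ we have $Q_{k-1}\ge N_{k-1}^{4/3}$, and $Q_j<N_j^{4/3}$ for $j\ge k+2$. Hence $|\hat k-k|\le1$. Since $(\beta_j)$ is geometric, $|\log(\tau_j/\beta_j)|\le4(j-\hat k)\eta\le1$, and so $|\tau_j-\beta_j|\le Ci\eta\beta_j$. By (A.14) and (A.18), on $\mathcal E$,
$$b_j\le Ci\eta\sqrt{\beta_j}+\Delta\big(\bar q_j/N_j^{4/3}\big)^{3/2}\le Ci2^{-i}\big(\eta\sqrt{\beta_k}+\Delta\big),$$
where we used $s\ge1$ and $d\ge2$. The last sum in (A.19) is therefore at most
$$C\sum_{i\ge2}i^2\min\{1,4^{-i}(1+\Delta)^2\}+CJ^3n^{-c}\le C\log^3(2+\Delta).$$
Finally, $C\log^3(2+\Delta)\le\Delta/2+C'$. Adding (A.17) and (A.19) proves (A.15). ∎

### A.6. Proof of Theorem 1.2

We fix a small $\eta=\eta(d)>0$, then a large $R\ge d+1$, and then let $n\to\infty$. The terms $o(1)$ may depend on $\eta$ and $R$, but not on the estimator.

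*Step 1: choice of $s$.* Let $y=\log_2n$. For an integer $l\ge1$ define $s_l$ by $n4^{-ls_l}=\eta N_l^{4/3}$, and put $x_l=y/(2s_l+d)$. Then
$$x_l=\frac{ly}{y-c_l-ld/3},$$
where $c_l=\log_2(\eta N_l^{4/3})-4ld/3$ converges as $l\to\infty$.

The integers $l$ with $s_l\in[R-1,R]$ are consecutive and of order $y$, and their number tends to infinity. For these $l$,
$$x_{l+1}-x_l=\Big(1+\frac d{6s_l+3d}\Big)^2+o(1).$$
Modulo 1, the sequence $x_l$ thus advances by steps that lie between a positive constant and $1/2$. So we can choose $l$ with $s=s_l\in[R-1,R]$ and $\operatorname{dist}(x_l,\mathbb Z)\ge1/4$.

Below, $\beta_j$ and the objects of Section 3 refer to $(s,1)$. For large $R$ and $n$ we have $k=l-1$, and $\alpha_j=\beta_j$ for $j\ge l$.

For $\zeta\in[0,2\pi]$ put $B_\zeta=1+\zeta/\sqrt{\beta_l}\in[1,2]$. A superscript $\zeta$ marks quantities that refer to $(s,B_\zeta)$. Up to factors depending only on $d$, the ratio $\beta_j^\zeta/N_j$ equals $2^{(x_l-j)(2s+d)}$. Hence
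$$\sum_j\sqrt{\bar\lambda_j^\zeta(1-\bar\lambda^\zeta_j)}\le C_d2^{-s/4}.\tag{A.20}$$
Define $F(\zeta)=\mathcal L_n(s,B_\zeta)-\sum_{j\ge l}\bar\lambda_j^\zeta$.

*Step 2: the radius is known.* Estimate $\theta_j$ by $\bar\lambda_j^\zeta Y_j$ for $j<l$, by $\hat\theta_j(\beta_j^\zeta)$ for $l\le j\le J$, and by zero for $j>J$. For $j\ge l$ and large $n$,
$$\bar q_j^\zeta/N_j^{4/3}\le C_d\eta2^{-(j-l)d/3}.$$
So Lemma 4.1(c) applies, and $\sum_{j\ge l}a_j^{-2}\le C_d/\log(1/\eta)$. The constant of that lemma depends only on $d$, because $s\ge d$ and $B_\zeta\le2$. By (A.14),
$$\min(a_j,b_j)^2\le a_jb_j=\Delta_j^\zeta\cdot a_j\sqrt{q_j/N_j^{4/3}}\cdot\frac{\bar q_j^\zeta}{N_j^{4/3}}\le C_d\eta\Delta_j^\zeta.$$
Moreover $\bar\lambda_j^\zeta-\lambda_j=\Delta_j^\zeta/N_j$. Replacing $\lambda_j$ by $\bar\lambda_j^\zeta$ in part (c) therefore costs at most $C_d(1+\Delta_j^\zeta)/\sqrt{N_j}$.

For small $\eta$ and large $n$ the total coefficient of $\Delta_j^\zeta$ is at most 1, and $\Lambda_j(t_j)+\Delta_j^\zeta=\Lambda_j(\beta_j^\zeta)$. Also $\sum_{j\ge l}\delta_j=o(1)$, and the tail in (A.13) is $o(1)$. With (2.2) and (A.20) we get, uniformly in $\zeta$,
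$$n\mathcal R_n^*(s,B_\zeta)\le F(\zeta)+C_d2^{-s/4}+\frac{C_d}{\log(1/\eta)}+o(1).\tag{A.21}$$

*Step 3: the radius is random.* We may assume that $\tilde f$ has finite maximal risk on $\Sigma(s,2)$. Give $\zeta$ the density $w(\zeta)=\pi^{-1}\sin^2(\zeta/2)$ on $[0,2\pi]$, whose Fisher information is 1. Given $\zeta$, use the prior of Section 3, but with $r_j=B_\zeta\sqrt{\beta_j}$ for $l\le j\le J'$. This prior is supported in $\Sigma(s,B_\zeta)$, and $\chi\equiv1$ for large $n$.

On the levels below $l$,
$$\sum_{j<l}\Big(\frac{N_j^{4/3}}{\beta_j}+\Lambda_j(\beta_j^\zeta)-\Lambda_j(\beta_j)\Big)\le\sum_{j<l}\frac{N_j^{4/3}+(B_\zeta^2-1)N_j^2}{\beta_j}\le C_d4^{-s}\eta^{-3/2}.$$
Apply Lemma 3.1 conditionally on $\zeta$. As in (A.4), and since $\gamma_0<0$, its lower bounds add up to at least
$$F(\zeta)-C_d4^{-s}\eta^{-3/2}-o(1).\tag{A.22}$$

We now improve the bound at level $l$, where $r_l=\sqrt{\beta_l}+\zeta$. Write $N=N_l$, let $\psi$ be the vector of A.2 for this level, and put
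$$z=\frac{r_l^2}{r_l^2+N-1},\qquad \Xi=\partial_\zeta\log(p_\theta w).$$
Conditionally on $\zeta$ we may use (A.2) and (A.3). Since $\varepsilon N=o(1)$ by (3.2), they give
$$\mathbf E\langle\tilde\theta_l-\theta_l,z\psi\rangle=(N-1)\mathbf Ez,\qquad \mathbf E\|z\psi\|^2\le(N-1)\mathbf Ez+o(1).$$
Integration by parts in $\zeta$ gives $\mathbf E\langle\tilde\theta_l-\theta_l,\omega_l\rangle\Xi=1$. Since $f_\theta\ge1/2$,
$$\mathbf E\Xi^2\le1+2\sum_{j\ge l}\beta_j/\beta_l\le4.$$
Finally, $\langle z\psi,\omega_l\rangle=-\varphi(r_l)$, where $\varphi(x)=(N-1)x/(x^2+N-1)$. This function decreases for $x^2\ge N$, and $r_l^2\ge N$ for large $n$. Another integration by parts gives
$$\mathbf E\langle z\psi,\omega_l\rangle\Xi=\mathbf E\varphi'(r_l)\le0.$$

Apply $\|g\|^2\ge2\langle g,v\rangle-\|v\|^2$ with $g=\tilde\theta_l-\theta_l$ and $v=z\psi+\Xi\omega_l/4$. We obtain
$$\mathbf E\|\tilde\theta_l-\theta_l\|^2\ge(N-1)\mathbf Ez+\tfrac14-o(1)\ge\mathbf E\big(\Lambda_l(\beta_l^\zeta)-\bar\lambda_l^\zeta\big)+\tfrac14-o(1).$$
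This exceeds the mean of the bound used for level $l$ in (A.22) by at least $1/4-o(1)$. Thus
$$n\,\mathbf E\|\tilde f-f_\theta\|^2\ge\mathbf EF(\zeta)+\tfrac14-C_d4^{-s}\eta^{-3/2}-o(1).$$

Comparison with (A.21) shows that
$$\sup_\zeta\,n\big(\mathcal R_n(\tilde f;s,B_\zeta)-\mathcal R_n^*(s,B_\zeta)\big)\ge\frac14-\frac{C_d}{\log(1/\eta)}-C_d2^{-s/4}-C_d4^{-s}\eta^{-3/2}-o(1).$$
The right side exceeds $1/5$ when $\eta$, $R$ and $n$ are chosen in the stated order. ∎
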